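# Necessary and Sufficient Model Size for Uniform Stability of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a model a deterministic learning algorithm needs in order to be uniformly stable. Suppose that the target is one of $2^h$ classifiers on $D$-bit inputs, and that it is to be learned from $n$ examples with error $\varepsilon$ and uniform stability $\beta$. We prove that, up to logarithmic factors, a model of $h\cdot\min\{D,\,1+1/(\varepsilon n\beta^2)\}$ bits is sufficient for every hypothesis space and necessary for an explicit one. The lower bound holds for noiseless data and assumes nothing about the algorithm or the form of its predictors. It therefore covers penalized linear models, trees and neural networks alike. Thus the classical requirement $\beta=o(n^{-1/2})$ marks the point at which overparameterization becomes unavoidable. We also show that, for each individual hypothesis space, stability of this order in a small model is equivalent to list replicability with a short list in a small model, up to polynomial factors.

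## 1 Introduction

A learning algorithm receives a dataset $\mathbf z$ of $n$ independent examples and returns a predictor $f_{\mathbf z}$. It is *uniformly $\beta$-stable* if replacing one example never changes the loss at any test point by more than $\beta$. Bousquet and Elisseeff [3] proved that such an algorithm generalizes when $\beta=o(n^{-1/2})$.

Wibisono, Rosasco and Poggio [21] asked which penalties make regularized empirical-risk minimization stable. They showed that a convexity inequality with exponent $\xi$ gives $\beta=\mathcal O(n^{-1/(\xi-1)})$, which passes the threshold $n^{-1/2}$ when $\xi<3$. Their examples, $\ell_p$ and elastic-net regularization, reach $\beta=\mathcal O(1/n)$ by moving away from the $\ell_1$ penalty and its economical solutions. Xu, Caramanis and Mannor [22] showed that $\ell_1$ regularization, like other algorithms that discard duplicated features, is not stable. These results suggest that stability is paid for with larger predictors. However, they concern coefficient vectors, and do not exclude that a tree, a network or some other representation could be both small and stable.

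Later work has measured the cost of stability in other resources. Dagan and Feldman [7] determined its cost in sample size for VC classes, and Chakraborty, Luo and Barber [5] its cost in accuracy for several estimation problems. Lower bounds on the size of arbitrary models are known for a different property, insensitivity to perturbations of the *input*, from the law of robustness of Bubeck and Sellke [4] and its extension to classifiers [19]. Those bounds require the model to fit noisy labels.

We ask for the corresponding law for insensitivity to the *training data*. Informally, the answer is as follows. Let the hypothesis space consist of $2^h$ classifiers on $D$-bit inputs, so that $h$ bits describe a solution when stability is not required. A deterministic, uniformly $\beta$-stable algorithm with error $\varepsilon$ needs, in the worst case,

$$
h\cdot\min\Big\{D,\ 1+\frac{1}{\varepsilon n\beta^2}\Big\} \tag{1}
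$$

bits to describe its solutions even to constant precision, and this many bits suffice. Both statements hold up to powers of $\log(nD)$. At fixed accuracy, stability is therefore nearly free down to $\beta=n^{-1/2}$. Below that level the model grows like $\beta^{-2}$, until it is larger by a factor of the input dimension. For the rates of [21] with $2\le\xi<3$, the factor $1/(n\beta^2)$ is of order $n^{(3-\xi)/(\xi-1)}$.

The lower bound comes from a general principle (Theorem 3.3). Take a set of up to $\exp(c/(\varepsilon n\beta^2))$ examples, each of which is classified correctly with high probability by a *random* hypothesis. Then a stable algorithm must be able to output a *single* predictor that is correct on all of them, even if no hypothesis is.

Several ingredients are borrowed. Our fixed-point step is a relative of the minimax argument for sample compression in [16]. The hard hypothesis space is the fingerprinting protocol for equality [13]; random representations of point functions play a related role in private learning [1, 11]. The matching algorithm combines exponential perturbations [12, 15], Newman's reduction of randomness [17], von Neumann's unbiased coins [20], and the resilience of majority votes [2].

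Section 2 fixes the setting. Section 3 proves both halves of Eq. (1), and Section 4 applies the lower bound to networks and to feature selection. Section 5 relates stability in small models to replicability, and Section 6 discusses limitations and open questions.

## 2 Problem Setting

We first define the learning problem and the size of an algorithm, and then recall uniform stability and the concentration that it provides. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Hypothesis Spaces and Models

Let $\mathcal X$ be a finite set, $\mathcal Y=\{-1,1\}$ and $\mathcal Z=\mathcal X\times\mathcal Y$. A *hypothesis space* is a set $\mathcal H\subset\mathcal Y^{\mathcal X}$ with at least two elements. A *predictor* is any function $f\colon\mathcal X\to[-1,1]$, and $\|f\|$ is its supremum norm. We use the hinge loss, which on this range equals

$$V(t,y)=1-ty\in[0,2].$$

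The expected risk under a distribution $\rho$ on $\mathcal Z$ is written $\mathcal E_\rho(f)$, and the empirical risk on $\mathbf z\in\mathcal Z^n$ is written $\mathcal E_{\mathbf z}(f)$. Both are affine in $f$. We call $\rho$ *noiseless* if $\mathcal E_\rho(g)=0$ for some $g\in\mathcal H$.

An *algorithm* $A$ is a deterministic map $\mathbf z\mapsto f_{\mathbf z}$ from $\mathcal Z^n$ to predictors, as in [3, 21]. We allow it to depend on the order of the examples. It is *$\varepsilon$-accurate* if $\mathbb E\,\mathcal E_\rho(f_{\mathbf z})\le\varepsilon$ for every noiseless $\rho$, where $\mathbf z\sim\rho^n$.

The *model* of $A$ is the set of its possible outputs. We define $\operatorname{size}(A)$ as the base-2 logarithm of the smallest number of closed balls of radius $1/4$, in the supremum norm, that cover the model. In particular, if the outputs can be stored in $B$ bits in any format, then $\operatorname{size}(A)\le B$.

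### 2.2 Stability and Concentration

**Stability.** For the loss above, $A$ is *uniformly $\beta$-stable* exactly when

$$\|f_{\mathbf z}-f_{\mathbf z'}\|\le\beta$$

for all datasets $\mathbf z,\mathbf z'$ that differ in one example. Restricting the outputs to $[-1,1]$ loses nothing, because clipping increases neither the hinge risk, nor the stability parameter, nor the size.

**Concentration.** We use Bernstein's inequality for martingales in the following form [14].

**Theorem 2.1.** *Let $M$ be a sum of martingale differences, each at most $b$ in absolute value, whose conditional variances sum to at most $\sigma^2$. Then, for $t>0$,*

$$\Pr(M\ge t)\le\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

**Corollary 2.2.** *Let $A$ be uniformly $\beta$-stable, and let $\rho$ give mass at least $1-\eta$ to one example $z_0$. For every $(x,y)\in\mathcal Z$ and $t>0$,*

$$\Pr\big(yf_{\mathbf z}(x)\le \mathbb E\,yf_{\mathbf z}(x)-t\big)\le\exp\Big(-\frac{t^2}{2\eta n\beta^2+2\beta t/3}\Big).$$

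*Proof.* Reveal the examples one at a time. Given $z_1,\dots,z_{i-1}$, the function $\phi(u)=\mathbb E[f_{\mathbf z}(x)\mid z_1,\dots,z_{i-1},z_i=u]$ has oscillation at most $\beta$. The $i$th martingale difference is therefore at most $\beta$ in absolute value, and its conditional variance is at most $\mathbb E(\phi(z_i)-\phi(z_0))^2\le\eta\beta^2$. Apply Theorem 2.1. □

## 3 Size of Stable Algorithms

This section contains the main results. After two lemmas on the average output of an algorithm, we prove the interpolation principle, deduce the lower bound, and construct an algorithm that attains it.

### 3.1 The Mean Predictor

For a distribution $\rho$, let $\bar f_\rho=\mathbb E f_{\mathbf z}$ with $\mathbf z\sim\rho^n$. This is a polynomial function of $\rho$, and $\mathbb E\,\mathcal E_\rho(f_{\mathbf z})=\mathcal E_\rho(\bar f_\rho)$. If $A$ is uniformly $\beta$-stable, coupling two samples example by example gives

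$$\|\bar f_\rho-\bar f_{\rho'}\|\le n\beta\, d_{\mathrm{TV}}(\rho,\rho'). \tag{2}$$

Consequently, a stable algorithm tolerates a little noise.

**Lemma 3.1.** *Let $A$ be $\varepsilon$-accurate and uniformly $\beta$-stable. If some $g\in\mathcal H$ errs with probability at most $\nu$ under $\rho$, then $\mathcal E_\rho(\bar f_\rho)\le\varepsilon+\nu(n\beta+2)$.*

*Proof.* Relabeling the inputs by $g$ gives a noiseless $\rho'$ with $d_{\mathrm{TV}}(\rho,\rho')\le\nu$. By Eq. (2),

$$\mathcal E_\rho(\bar f_\rho)\le\mathcal E_\rho(\bar f_{\rho'})+n\beta\nu\le\mathcal E_{\rho'}(\bar f_{\rho'})+2\nu+n\beta\nu. \qquad\square$$

The next lemma holds for every algorithm. It finds a distribution under which the average loss of the mean predictor controls its largest loss.

**Lemma 3.2.** *Let $T_1,\dots,T_v\subset\mathcal Z$ be nonempty, let $z_0\in\mathcal Z$, and let $0<\eta\le1$. There are distributions $\mu_k$ on $T_k$ such that*

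$$\rho=(1-\eta)\delta_{z_0}+\frac\eta v\sum_{k=1}^v\mu_k \tag{3}$$

*satisfies*

$$\frac\eta v\sum_{k=1}^v\ \max_{(x,y)\in T_k}V(\bar f_\rho(x),y)\le\mathcal E_\rho(\bar f_\rho).$$

*Proof.* The tuples $\mu=(\mu_1,\dots,\mu_v)$ form a compact convex set. Given $\mu$, define $\rho$ by Eq. (3). Let $\Phi(\mu)$ consist of the tuples whose $k$th entry is supported, for every $k$, on the maximizers of $V(\bar f_\rho(x),y)$ over $T_k$.

The set $\Phi(\mu)$ is nonempty and convex, and $\Phi$ has a closed graph because $\bar f_\rho$ is continuous in $\mu$. Kakutani's fixed-point theorem gives $\mu\in\Phi(\mu)$. For this tuple, the $\mu_k$-average of the loss equals its maximum over $T_k$. The loss at $z_0$ is nonnegative, and the inequality follows. □

### 3.2 Interpolation Induced by Stability

A set $T\subset\mathcal Z$ is *$\nu$-realizable* if there is a distribution on $\mathcal H$ under which each example of $T$ is misclassified with probability at most $\nu$. A predictor $f$ *fits* $T$ if $yf(x)>1/4$ for all $(x,y)\in T$.

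An *anchor* is an example on which all of $\mathcal H$ is correct. It serves only to obtain the right dependence on $\varepsilon$. When $\varepsilon=1/16$ it receives no mass below and is not needed.

**Theorem 3.3.** *Let $\mathcal H$ have an anchor, and let $A$ be $\varepsilon$-accurate and uniformly $\beta$-stable, with $0<\varepsilon\le1/16$. Then $16\varepsilon n\beta\ge1$. Put*

$$q=\frac1{16\,\varepsilon n\beta^2},\qquad \nu=\frac1{16(n\beta+2)}.$$

*If $T_1\cup\dots\cup T_v$ is $\nu$-realizable and $1\le|T_k|\le e^{q/35}/9$ for every $k$, then some output of $A$ fits at least $2v/3$ of the sets $T_k$. In particular, every $\nu$-realizable set of at most $e^{q/35}/9$ examples is fitted by an output of $A$.*

*Proof.* Let $z_0$ be the anchor and $\eta=16\varepsilon$. Choose an input $x$ at which two hypotheses disagree. For $y=\pm1$, the distribution $(1-\eta)\delta_{z_0}+\eta\delta_{(x,y)}$ is noiseless, so its mean predictor satisfies $y\bar f(x)\ge1-\varepsilon/\eta=15/16$. The two distributions are at distance $\eta$, and Eq. (2) gives $\eta n\beta\ge1$. This proves the first claim, and shows that $\beta\le\eta n\beta^2=1/q$.

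Now let $\rho$ be given by Lemma 3.2. By $\nu$-realizability, a random hypothesis errs with probability at most $\eta\nu$ under $\rho$, so some fixed hypothesis does too. Lemma 3.1 gives

$$\mathcal E_\rho(\bar f_\rho)\le\varepsilon+\eta\nu(n\beta+2)=\eta/8 .$$

The maxima in Lemma 3.2 therefore average to at most $1/8$. By Markov's inequality, for at least $3v/4$ indices $k$ we have $y\bar f_\rho(x)\ge1/2$ throughout $T_k$.

For such an index, Corollary 2.2 with $t=1/4$ shows that $f_{\mathbf z}$ fails to fit $T_k$ with probability at most

$$|T_k|\exp\Big(-\frac{1/16}{2/q+1/(6q)}\Big)\le|T_k|\,e^{-q/35}\le\frac19 .$$

The expected number of sets fitted is at least $\frac34\cdot\frac89\,v=\frac23v$, and some dataset attains this number. □

### 3.3 The Lower Bound

For positive integers $v,D,K$, let

$$\mathcal X=\{*\}\cup\big(\{1,\dots,v\}\times\{0,\dots,2^D-1\}\big).$$

A hypothesis in the space $\mathcal R(v,D,K)$ chooses a modulus $2\le p_k\le K$ and a residue $c_k$ for each block $k$. It labels $(k,x)$ by $+1$ if $x\equiv c_k \pmod{p_k}$ and by $-1$ otherwise, and it labels $*$ by $+1$. Thus $(*,1)$ is an anchor, and a hypothesis is described by $2v\log_2K$ bits.

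**Theorem 3.4.** *Let $0<\varepsilon\le1/16$ and $K\ge(16D(n\beta+2))^2$. Every $\varepsilon$-accurate, uniformly $\beta$-stable algorithm $A$ for $\mathcal R(v,D,K)$ satisfies*

$$\operatorname{size}(A)\ge c\,v\,\min\Big\{D,\ 1+\frac1{\varepsilon n\beta^2}\Big\}.$$

*Proof.* Take $q$ and $\nu$ from Theorem 3.3, and let $P=\lfloor\min\{2^D,e^{q/35}/9\}\rfloor$.

Suppose first that $P\ge8$. For $w\in\{0,\dots,P-1\}^v$, let $T_k^w$ consist of the inputs $(k,x)$ with $0\le x<P$, labeled $+1$ if $x=w_k$ and $-1$ otherwise.

The union of these sets over $k$ is $\nu$-realizable. To see this, draw a uniformly random prime $p\le K$, and set $p_k=p$ and $c_k=w_k\bmod p$. This hypothesis errs at $(k,x)$ only if $p$ divides the nonzero integer $x-w_k$, which has fewer than $D$ prime divisors. Since $K\ge1024$, there are at least $K/\ln K\ge\sqrt K\ge D/\nu$ primes up to $K$.

By Theorem 3.3, for every $w$ there is an output $f^w$ that fits at least $2v/3$ of the sets $T^w_k$. Suppose that $f^w$ lies within $1/4$ of a function $g$. If $f^w$ fits $T_k^w$, then $w_k$ is the only $x<P$ with $g(k,x)>0$. So $g$ determines $w$ outside a set of at most $v/3$ blocks, and one ball contains $f^w$ for at most $2^vP^{v/3}$ values of $w$. Hence

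$$\operatorname{size}(A)\ge\frac{2v}3\log_2P-v\ge\frac v3\log_2P,$$

which gives the theorem in this case.

If $P<8$, then $\min\{D,q\}$ is bounded by a constant, and it suffices to show that $\operatorname{size}(A)\ge v/2$. Every labeling of the $v$ inputs $(k,0)$ is realized with modulus $2$. Under the uniform distribution on these labeled inputs, some output has risk at most $1/16$, and so fits all but at most $v/12$ of them. One ball can thus serve at most $\sum_{i\le v/12}\binom vi\le2^{v/2}$ of the $2^v$ labelings. □

### 3.4 A Matching Algorithm

We need a standard property of exponential perturbations, used for example in [15].

**Lemma 3.5.** *Let $Y_a=b_a+E_a$ for $1\le a\le N$, where the $b_a$ are fixed and the $E_a$ are independent standard exponential variables. Let $Y_{(1)}\ge\dots\ge Y_{(N)}$ be the sorted values. For $1\le k<N$, the gap $Y_{(1)}-Y_{(k+1)}$ stochastically dominates the maximum of $k$ independent standard exponential variables.*

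*Proof.* Condition on the set $I$ of the top $k$ indices and on the values of all the other variables, whose maximum we call $t$. By lack of memory, the variables $Y_a-\max\{t,b_a\}$ for $a\in I$ are independent and standard exponential. Each is at most $Y_a-t$. □

The upper bound holds for every hypothesis space and allows arbitrary noise.

**Theorem 3.6.** *Let $|\mathcal H|\le2^h$ and $|\mathcal X|\le2^D$ with $D\ge1$. Let $0<\varepsilon\le1/16$, $0<\beta\le1$ and $\ell=\log_2(2nD)$. Suppose that*

$$n\ge C\Big(\frac h{\varepsilon^2}+\frac{h+\ell^3}{\varepsilon\beta}\Big). \tag{4}$$

*Then there is a uniformly $\beta$-stable algorithm $A$ such that $\mathbb E\,\mathcal E_\rho(f_{\mathbf z})\le\min_{g\in\mathcal H}\mathcal E_\rho(g)+\varepsilon$ for every distribution $\rho$, and*

$$\operatorname{size}(A)\le C\,h\,\min\Big\{D,\ \ell^2+\frac{\ell^5}{\varepsilon n\beta^2}\Big\}.$$

*Proof.* After rescaling $n,\varepsilon,\beta$ by constants, it suffices to obtain stability $\mathcal O(\beta)$ and excess risk $\mathcal O(\varepsilon)$ from $3n$ examples. Let $\mathbf z$ denote the first $n$ of them. The labels of the other $2n$ will serve as coins.

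*Step 1: a small ensemble from a seed.* Put $\lambda=\varepsilon/(h+\ell)$. Given $E\in[0,\infty)^{\mathcal H}$, define

$$Y_g=E_g-\frac{\mathcal E_{\mathbf z}(g)}\lambda,\qquad p_g=\frac{e^{2Y_g}}{\sum_{g'}e^{2Y_{g'}}},\qquad u_g=\Big(p_g-\frac18\Big)_+ .$$

The vector $u$ has at most seven nonzero entries. If $u_g>0$, then $2Y_g\ge2\max Y-\ln8$, so

$$\mathcal E_{\mathbf z}(g)\le\min_{\mathcal H}\mathcal E_{\mathbf z}+\lambda\big(\max E+2\big). \tag{5}$$

The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. Replacing one example therefore changes $u$ by at most $4/(\lambda n)$ in $\ell_1$.

Suppose that the $E_g$ are independent and standard exponential. By Lemma 3.5, $e^{-(Y_{(1)}-Y_{(k+1)})}$ is stochastically dominated by the minimum of $k$ independent uniform variables on $[0,1]$. Hence

$$\mathbb E\frac1{\max_gp_g}=\sum_{k=0}^{|\mathcal H|-1}\mathbb E\,e^{-2(Y_{(1)}-Y_{(k+1)})}\le\sum_{k\ge0}\frac2{(k+1)(k+2)}=2 .$$

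Jensen's inequality gives $\mathbb E\|u\|_{\ell_1}\ge\frac12-\frac18=\frac38$.

A *seed* $\omega$ is a list of $t=\lceil32\ln(1/\varepsilon)\rceil=\mathcal O(\ell)$ vectors $E$. Let $\bar u$ be the average of the corresponding vectors $u$, and set

$$f_{\mathbf z,\omega}=\frac{\sum_g\bar u_g\,g}{\max\{\|\bar u\|_{\ell_1},1/4\}} .$$

The normalization is 8-Lipschitz in $\ell_1$. So, for every seed, this predictor uses at most $7t$ hypotheses and has stability $32/(\lambda n)=\mathcal O(\beta)$.

Call $\omega$ *bad* for $\mathbf z$ if $\|\bar u\|_{\ell_1}<1/4$. By Hoeffding's inequality, a seed with independent standard exponential entries is bad with probability at most $e^{-t/32}\le\varepsilon$.

*Step 2: a fixed table of seeds.* Let $r=\lceil\log_2(2n^2(D+1))\rceil=\mathcal O(\ell)$, and draw $2^r$ independent seeds indexed by $\{0,1\}^r$. For a given $\mathbf z$, the probability that more than a fraction $2\varepsilon$ of them are bad is at most $\exp(-2^{r+1}\varepsilon^2)\le e^{-4n(D+1)}$. There are at most $2^{n(D+1)}$ datasets. Moreover, with probability at least $3/4$, no entry of any seed exceeds $\ln(2^{r+2}t|\mathcal H|)=\mathcal O(h+\ell)$.

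We can therefore fix a table that obeys this bound on the entries and has at most a fraction $2\varepsilon$ of bad seeds for every $\mathbf z$. By Eq. (5), each seed of the table that is not bad satisfies

$$\mathcal E_{\mathbf z}(f_{\mathbf z,\omega})\le\min_{\mathcal H}\mathcal E_{\mathbf z}+\mathcal O(\varepsilon). \tag{6}$$

*Step 3: a stable choice of a few seeds.* Pair the remaining labels as $(y_i,y_i')$ and let $\sigma_i=(y_i-y_i')/2$ for $1\le i\le n$. These variables are independent and symmetric. Put

$$M=\Big\lceil\frac{r^3}{\varepsilon n\beta^2}\Big\rceil,\qquad w=\frac1{M\beta}.$$

Eq. (4) gives $r^3\le\varepsilon n\beta$, and hence $r^3M\le2\varepsilon n$. We can thus form $Mr$ disjoint groups of $m=\lfloor n/(Mr)\rfloor\ge n/(2Mr)$ variables $\sigma_i$. Denote their sums by $S_{b,j}$, for $b\le M$ and $j\le r$.

Let $\kappa$ be the distribution of the bit string

$$\big(\mathbf 1\{S_{b,j}>U\}\big)_{j=1}^r$$

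when the sums are held fixed, $b$ is uniform on $\{1,\dots,M\}$, and $U$ is independent and uniform on $(-w,w)$. It is a deterministic function of the labels and is supported on at most $M(r+1)$ strings. Replacing one label changes one sum by at most 1, and so changes $\kappa$ by at most $1/(Mw)=\beta$ in $\ell_1$.

Let $\pi$ be the probability of the rarer label under $\rho$. We claim that

$$\mathbb E\,\kappa(\omega)\le e^52^{-r}\quad\text{for every }\omega\in\{0,1\}^r,\text{ provided that }\pi\ge\varepsilon. \tag{7}$$

In this case $\Pr(\sigma_i\ne0)=2\pi(1-\pi)\ge\varepsilon$. Given that a group has $N$ nonzero terms, its sum $S$ takes any one value with probability at most $(N+1)^{-1/2}$. Also $\mathbb E(N+1)^{-1}\le1/(m\varepsilon)$. By Jensen's inequality,

$$\Pr(|S|<w)\le\frac{2w+1}{\sqrt{m\varepsilon}}\le\Big(\frac2{M\beta}+1\Big)\sqrt{\frac{2Mr}{\varepsilon n}}\le\frac{2\sqrt2+2}r\le\frac5r .$$

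For fixed $b$ and $U$, the $r$ bits are independent. By symmetry, each takes either value with probability at most $(1+5/r)/2$. This proves Eq. (7).

*Step 4: the algorithm.* Let $\bar y$ be the mean label in $\mathbf z$, and $\hat\pi$ the frequency of the rarer label in $\mathbf z$. Let $\chi$ be $\hat\pi/\varepsilon-2$ clipped to $[0,1]$. The output is

$$f=\chi\sum_\omega\kappa(\omega)f_{\mathbf z,\omega}+(1-\chi)\,\bar y .$$

Replacing one example changes $\chi$ by at most $1/(\varepsilon n)$ and $\bar y$ by at most $2/n$. Together with Steps 1 and 3, this gives stability $\mathcal O(\beta)$ on all datasets.

If $\chi<1$, the constant predictor satisfies $\mathcal E_{\mathbf z}(\bar y)=4\hat\pi(1-\hat\pi)\le12\varepsilon$. For the first term of $f$ there are two cases. If $\pi<\varepsilon$, Chebyshev's inequality gives $\Pr(\chi>0)\le1/(\varepsilon n)\le\varepsilon$. If $\pi\ge\varepsilon$, then Eq. (7) and the independence of $\kappa$ and $\mathbf z$ show that the expected weight of the bad seeds is at most $2e^5\varepsilon$, while the other seeds obey Eq. (6). In both cases,

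$$\mathbb E\,\mathcal E_{\mathbf z}(f)\le\mathbb E\min_{\mathcal H}\mathcal E_{\mathbf z}+\mathcal O(\varepsilon)\le\min_{\mathcal H}\mathcal E_\rho+\mathcal O(\varepsilon).$$

The output lies in the convex hull of $\mathcal G=\pm(\mathcal H\cup\{1\})$, and $\mathcal E_\rho-\mathcal E_{\mathbf z}$ is linear. Therefore

$$\mathbb E\,(\mathcal E_\rho-\mathcal E_{\mathbf z})(f)\le\mathbb E\max_{g\in\mathcal G}(\mathcal E_\rho-\mathcal E_{\mathbf z})(g)=\mathcal O\big(\sqrt{h/n}\big)=\mathcal O(\varepsilon).$$

It remains to bound the size. Every output combines at most $s=7tM(r+1)+1$ elements of $\mathcal G$, with coefficients of $\ell_1$-norm at most 1. The unit ball of $\ell_1^s$ has a $1/4$-net of $9^s$ points, so the size is $\mathcal O(hs)$. Alternatively, by Hoeffding's inequality and a union bound over $\mathcal X$, every function in the convex hull of $\mathcal G$ is within $1/4$ of an average of $\lceil32(D+2)\rceil$ elements of $\mathcal G$. So the size is also $\mathcal O(hD)$. □

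Theorems 3.4 and 3.6 together give the law in Eq. (1).

**Corollary 3.7.** *Let $0<\varepsilon\le1/16$, $0<\beta\le1$, $K=(64nD)^2$ and $h=2v\log_2K$, and suppose that Eq. (4) holds with a sufficiently large constant. The smallest size of an $\varepsilon$-accurate, uniformly $\beta$-stable algorithm for $\mathcal R(v,D,K)$ lies between $c\Psi$ and $C\ell^6\Psi$, where $\Psi=v\min\{D,1+1/(\varepsilon n\beta^2)\}$.*

*Proof.* The choice of $K$ meets the condition of Theorem 3.4. For Theorem 3.6, note that $h=\mathcal O(v\ell)$ and that $\log_2|\mathcal X|\le D+\mathcal O(\ell)$, since $v\le n$. □

## 4 Examples

We now translate the lower bounds into two familiar measures of complexity.

### 4.1 Number of Parameters of a Neural Network

A model with $p$ parameters of $b$ bits each has size at most $pb$. Real parameters can be handled as in [4]. Suppose that they lie in a ball of radius $R$ in a $p$-dimensional normed space, and that the map from parameters to predictors is $J$-Lipschitz into the supremum norm. A volume argument then bounds the size by $p\log_2(1+8RJ)$.

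**Corollary 4.1.** *Under the assumptions of Theorem 3.4, if the outputs of $A$ lie in such a model, then*

$$p\ge\frac{c\,v\min\{D,\,1+1/(\varepsilon n\beta^2)\}}{\log_2(1+8RJ)}.$$

*For $b$-bit parameters, the denominator can be replaced by $b$.*

For comparison, take $K=(64nD)^2$, encode the block $k$ as a unit vector, and write $x$ in binary. A first layer with $2v$ integer weights retrieves $p_k$ and $c_k$. A fixed ReLU network with $\mathcal O(D)$ weights then computes $x\bmod p_k$ by Horner's rule, using one conditional subtraction per bit, and compares the result with $c_k$.

So $\mathcal O(v+D)$ weights of $\mathcal O(\ell)$ bits represent the whole hypothesis space, and empirical-risk minimization learns it within this network. Requiring $\beta\le(\varepsilon nD)^{-1/2}$ raises the number of such weights to $\Omega(vD/\ell)$, for every architecture and every deterministic training procedure.

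### 4.2 Number of Features Read by a Prediction

Let $\mathcal X=\{-1,1\}^d$ with $d\ge2$, and let $\mathcal H$ consist of the $d$ coordinate functions. The label is then an exact copy of one unknown feature.

**Proposition 4.2.** *Let $d\ge n$ and $0<\varepsilon\le1/16$. Every $\varepsilon$-accurate, uniformly $\beta$-stable algorithm for $\mathcal H$ has an output whose evaluation must read at least $c/(\varepsilon n\beta^2\ln d)$ features of some input, even if the features are chosen adaptively.*

*Proof.* The all-ones input with label $+1$ is an anchor. Take $q$ and $\nu$ from Theorem 3.3, and let $t=\lfloor c'q/\ln d\rfloor$ for a small constant $c'$. We show that more than $t$ features must be read. For $t=0$ this holds because an accurate algorithm has a nonconstant output.

For $t\ge1$, let $T$ consist of the examples $(x,y)$ for which $x$ differs from $(y,\dots,y)$ in at most $t$ coordinates. A uniformly random coordinate shows that $T$ is $(t/d)$-realizable. Since $n\beta\ge1$ and $q\le1/\beta$, we have $\nu d\ge q/48\ge t$. Also $|T|\le2(d+1)^t\le e^{q/35}/9$ when $c'$ is small. By Theorem 3.3, some output fits $T$.

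Suppose that its evaluation at the all-ones input reads at most $t$ features. Setting all the other features to $-1$ leaves the prediction unchanged, but gives an input that has label $-1$ in $T$. This is a contradiction. □

At stability $\beta=\mathcal O(\log d/n)$ and fixed accuracy, a prediction must therefore read $\Omega(n/\log^3d)$ features, although one feature determines the label. This also limits compression after training. Deterministic pruning or distillation of a regularized solution is itself an algorithm, and it cannot go below this bound while remaining accurate and stable.

## 5 Stability and Replicability

Eq. (1) describes the worst hypothesis space. We now ask which individual spaces escape it, by admitting a small model even when $n\beta^2$ tends to 0. The answer involves *list replicability* [6, 8], a notion of stability under resampling of the entire dataset.

Let $\mathcal G\subset\mathcal Y^{\mathcal X}$. We say that $\mathcal H$ is *$(L,\varepsilon)$-list replicable in $\mathcal G$* if, for every $\delta>0$, there are a sample size and a possibly randomized learner with outputs in $\mathcal G$ that satisfy the following condition. For every noiseless $\rho$, there is a list of at most $L$ classifiers, each of risk at most $\varepsilon$, that contains the output with probability at least $1-\delta$. Let $\Lambda(\mathcal H,\varepsilon)$ be the smallest value of $L+\log_2|\mathcal G|$ for which this holds.

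A set $\mathcal G$ of $2^B$ classifiers gives only the trivial bound $L\le2^B$. The next lemma will let us reduce this to a polynomial in $B$.

**Lemma 5.1.** *Let $\mathcal K$ be the convex hull of $N\ge2$ vectors in $[-2,0]^N$. There are $\zeta\in[0,1/40]^N$ and $0<\lambda\le1/40$ such that, for every $u\in\mathcal K$, at most $C\ln^4N$ coordinates of $u+\zeta$ lie within $\lambda$ of the largest.*

*Proof.* Let $\lambda=1/(40\ln4N)$ and $\zeta_a=\lambda E_a$, with the $E_a$ independent and standard exponential. Then $\zeta\in[0,1/40]^N$ with probability at least $3/4$.

We use Maurey's sampling argument [18]. By Hoeffding's inequality, every $u\in\mathcal K$ is within $\lambda$, in each coordinate, of an average $u'$ of $t=\lceil2\ln(4N)/\lambda^2\rceil$ of the given vectors. There are at most $N^t$ such averages. For each of them, Lemma 3.5 shows that more than $k$ coordinates of $u'+\zeta$ lie within $3\lambda$ of the largest with probability at most $(1-e^{-3})^k$.

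For $k=\lceil e^3(t\ln N+1)\rceil=\mathcal O(\ln^4N)$, the union of these events has probability at most $1/e$. Choose $\zeta\in[0,1/40]^N$ outside this union. A coordinate that is within $\lambda$ of the largest in $u+\zeta$ is within $3\lambda$ of the largest in $u'+\zeta$, and the lemma follows. □

**Theorem 5.2.** *The following hold for every hypothesis space $\mathcal H$ and $0<\varepsilon<1$.*

1. *Suppose that $\mathcal H$ has an $\varepsilon$-accurate, uniformly $\beta$-stable algorithm of size at most $B$, where $1\le B\le1/(400n\beta^2)$. Then $\Lambda(\mathcal H,40\varepsilon)\le CB^4$.*
2. *There is an integer $m$ such that, for all large $n$, the space $\mathcal H$ has a $12\varepsilon$-accurate algorithm with uniform stability $18m/n$ and size at most $C\Lambda(\mathcal H,\varepsilon)^2$. This algorithm does not depend on the order of the examples.*

*Proof.* For the first part, cover the model by balls of radius $1/4$ around predictors $g_1,\dots,g_N$, where $N=\lfloor2^B\rfloor$. Each function $\Delta_a(\mathbf z)=\|f_{\mathbf z}-g_a\|$ has bounded differences $\beta$, and is therefore sub-Gaussian with variance proxy $n\beta^2/4$ [14]. Since $\min_a\Delta_a(\mathbf z)\le1/4$ always, every $\rho$ satisfies

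$$\min_a\|\bar f_\rho-g_a\|\le\min_a\mathbb E\Delta_a\le\frac14+\mathbb E\max_a(\mathbb E\Delta_a-\Delta_a)\le\frac14+\beta\sqrt{\frac{n\ln N}2}<0.3 .$$

We can thus define continuous probability weights $w_b(\rho)$ proportional to $(0.3-\|\bar f_\rho-g_b\|)_+$, and scores

$$u_a(\rho)=-\sum_bw_b(\rho)\,\|g_a-g_b\| .$$

The vectors $u(\rho)$ lie in the convex hull of $N$ vectors in $[-2,0]^N$. Take $\zeta$ and $\lambda$ from Lemma 5.1. The new learner computes the empirical distribution $\hat\rho$ of its sample and returns $\operatorname{sign}g_a$ for an index $a$ that maximizes $u_a(\hat\rho)+\zeta_a$.

The map $u$ is uniformly continuous and $\mathcal Z$ is finite. So, for a sample size independent of $\rho$, every coordinate of $u(\hat\rho)-u(\rho)$ is at most $\lambda/2$ in absolute value with probability at least $1-\delta$. On this event, the chosen index is one of the $\mathcal O(B^4)$ coordinates of $u(\rho)+\zeta$ that lie within $\lambda$ of the largest. These indices form the list for $\rho$.

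It remains to check that they are accurate. Any index with $w_a(\rho)>0$ has $u_a(\rho)\ge-0.6$, so every index in the list has $u_a(\rho)\ge-0.65$. For such an index,

$$\|g_a-\bar f_\rho\|\le\sum_bw_b(\rho)\big(\|g_a-g_b\|+\|g_b-\bar f_\rho\|\big)\le0.95 .$$

Hence $\operatorname{sign}g_a$ errs only on examples with $V(\bar f_\rho(x),y)\ge0.05$. For noiseless $\rho$ these have probability at most $20\varepsilon$, and the risk is at most $40\varepsilon$.

For the second part, take $L$ and $\mathcal G$ attaining $\Lambda(\mathcal H,\varepsilon)$, and let $m$ be the sample size of the corresponding learner for $\delta=\varepsilon$. We apply bagging, as in [9]. Let $p(\mathbf z)$ be the distribution of the learner's output on $m$ independent draws from the empirical distribution of $\mathbf z$. Let $\tau(\mathbf z)$ be the mass of $p(\mathbf z)$ outside its $L$ largest entries, and return

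$$f_{\mathbf z}=\big(1-8\tau(\mathbf z)\big)_+\sum_{g\in\mathcal G}p_g(\mathbf z)\,g .$$

Replacing one example changes $p$ by at most $2m/n$ in $\ell_1$. It changes $\tau$ by no more, because $\tau$ is the $\ell_1$-distance from $p$ to the $L$-sparse vectors. The stability is therefore at most $18m/n$.

Every output is within $1/8$ of a combination of at most $L$ elements of $\mathcal G$ with coefficients of $\ell_1$-norm at most 1. So the size is at most $L\log_2(17|\mathcal G|)$.

Finally, a sample from a noiseless distribution has a noiseless empirical distribution. For such a sample $\tau\le\varepsilon$, and $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\varepsilon+2\varepsilon+8\varepsilon$. The expected generalization gap is at most the stability parameter [3], which is below $\varepsilon$ for large $n$. □

Combining the two parts gives a self-improvement property. If a space can be learned with stability $o(n^{-1/2})$ in a model of $B\ge1$ bits, then it can be learned with stability $\mathcal O(1/n)$ in a model of $\mathcal O(B^8)$ bits, at the cost of a constant factor in the error.

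## 6 Discussion

We have shown that the conflict between stability and economical solutions, suggested by the examples of [21, 22], persists for every penalty, optimizer and representation. Its worst-case cost is the factor $\min\{D,1+1/(\varepsilon n\beta^2)\}$, up to logarithms. Generalization does not itself require $\beta=o(n^{-1/2})$ [10], so an algorithm that must be compact has a reason to settle for stability of order $n^{-1/2}$.

The lower bounds concern deterministic algorithms, and this restriction is necessary. Given a truly random seed, Step 1 of Theorem 3.6 needs only $\mathcal O(\log(1/\varepsilon))$ hypotheses. A small amount of randomness helps only a little. If an algorithm uses $N$ equally likely seeds and is stable in expectation over them, its average over the seeds is deterministic and equally stable. The size of the average is at most $N$ times larger, so Theorem 3.4 applies with a loss of a factor $N$.

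Several questions remain open. We have not determined the logarithmic factors in Corollary 3.7 or the best exponents in Theorem 5.2. The algorithm of Theorem 3.6 enumerates $\mathcal H$ and uses a table whose existence is proved by a probabilistic argument. It also depends on the order of the examples. Our lower bounds apply to order-independent algorithms too, but we do not know whether such algorithms can attain Eq. (1) throughout its range.
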